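# A Short Proof of the Single Threshold Property for a Restless Bandit With No Observable States

Claude

*Autonomous unpublished manuscript*

***Abstract*— A two-state Markov chain is hidden from a controller, who in each slot either samples it and receives a noisy binary reward, or accepts a fixed reward. Meshram, Manjunath and Gopalan argued that, for a positively correlated Gilbert-Elliott channel and a small enough discount factor, the optimal policy has a single threshold in the belief. We prove this in one paragraph, for arbitrary transition probabilities and with an explicit bound on the discount factor. The payoff of every strategy is a line, and the lines of strategies that begin by sampling all fall faster than the others. We then give two extensions that the main proof does not need. The first widens the range of the discount factor. The second removes the restriction on it for a positively correlated channel whose bad state never yields a success.**

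## I. Introduction

A recommender must decide whether to show an item to a user whose interest drifts over time, and a transmitter must decide whether to use a link whose quality fluctuates. Neither sees the underlying state. A click or an acknowledgement is only evidence about it, so decisions rest on a belief, the probability that the state is the bad one. One would like the best rule to be a threshold rule, which acts exactly when this probability is low enough.

Meshram, Manjunath and Gopalan [1] modeled both situations as a one-armed restless bandit with discount factor $\beta$. Their main result, announced in their abstract and reached at the end of their Section IV, is the following.

> *If the chain is positively correlated and its transitions do not depend on the action, then there is a $\beta_1\in(0,1)$ such that the optimal policy has a single threshold for every $\beta<\beta_1$.*

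We give a short and complete proof of this statement.

### A. Related Work

The notation used here is defined in Section II. In [1], the result follows a sequence of lemmas on the value functions. The last step notes that the advantage of sampling is a monotone function plus $\beta$ times a bounded one. Monotonicity of the sum also needs a bound on the slopes of the second term, and [1] leaves a formal proof to future work.

In [2], the same authors obtain a threshold for small $\beta$ outside a small interval of beliefs. They obtain an exact threshold when $|\lambda_0-\lambda_1|$ and $|\mu_0-\mu_1|$ are at most $1/5$ or $1/3$, depending on the sign of $\mu_0-\mu_1$.

The simplest complete proof known to us is that of Kaza, Meshram, Mehta and Merchant [3, Theorem 1], which gives $\beta_1=1/5$. It establishes convexity by value iteration, bounds the derivatives of the value functions, and then differentiates the advantage of sampling. Liu, Weber and Zhang [4] take a similar route for the channel with $r_0=0$, and reach $\beta(\mu_0-\mu_1)\le 1/(2+r_1)$ under positive correlation. For that channel, Niño-Mora [5] verifies sufficient conditions for threshold optimality in several regimes and supports the remaining regime numerically. For models in which sampling reveals the state, see [6], [7].

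We borrow the following ideas.

- The description of a value function as an upper envelope of lines goes back to Smallwood and Sondik [8].
- Comparing the slopes of the two action values is the plan of [2]–[4] and [7].
- Letting the first slot outweigh the discounted tail is a familiar route to indexability when $\beta\le 1/2$; see, e.g., [4]. There the variable is the passive reward, and here it is the belief.
- The monotonicity of Bayesian averaging, which we reprove in Lemma 2, is classical [9], [10].

### B. Our Contribution

We compare slopes before optimizing over strategies. For a fixed strategy the slope is a difference of two expected payoffs, and a geometric series bounds it. The estimate therefore needs no value iteration, no convexity lemma, no derivatives and no formula for the belief update. This gives Theorem 1, which contains the result of [1] and drops its assumptions on the transitions.

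Section II sets up the model. Section III proves Theorem 1 and then the first extension. Section IV specializes to the Gilbert-Elliott channel and proves the second extension. Section V states what is left open. A reader who wants only the result of [1] can stop after Theorem 1.

## II. Model Description and Preliminaries

We use the model of [1]. In slot $t=1,2,\dots$ the hidden state is $X_t\in\{0,1\}$, and the action is $a_t=1$ (sample) or $a_t=0$ (do not sample). Suppose that $X_t=i$.

- If $a_t=1$, a success is observed with probability $r_i$, and a failure otherwise. The expected reward is $R_t=r_i$. Independently of the observation, the next state is 0 with probability $\mu_i$.
- If $a_t=0$, nothing is observed and the reward is $R_t=r_2$. The next state is 0 with probability $\lambda_i$.

Here $0\le r_0<r_1\le 1$, and $r_2$ is any real number. Put

$$
\Delta:=r_1-r_0,\qquad w:=\max\{r_1,r_2\}-\min\{r_0,r_2\}.
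$$

Thus $R_t$ always lies in a fixed interval of length $w$.

A strategy $\phi$ chooses each action as a function of the earlier actions and observations. For $0<\beta<1$ and initial belief $\pi=\Pr(X_1=0)$, its payoff is

$$
V_\phi(\pi):=E\Big[\sum_{t\ge1}\beta^{t-1}R_t\Big].
$$

Let $V_S(\pi)$ and $V_{NS}(\pi)$ be the suprema of $V_\phi(\pi)$ over the strategies with $a_1=1$ and with $a_1=0$, respectively. Define

$$
V:=\max\{V_S,V_{NS}\},\qquad D:=V_S-V_{NS}.
$$

By standard dynamic programming [11], the current belief $\pi$ is a sufficient statistic. Sampling is optimal exactly when $D(\pi)\ge0$, and not sampling exactly when $D(\pi)\le 0$.

We say that the bandit has the *single threshold property* if $D$ is continuous and strictly decreasing on $[0,1]$. Then $D$ has at most one zero $\pi_T$. Sampling is the only optimal action below $\pi_T$, and not sampling is the only optimal action above it. If $D$ has no zero, one action is optimal at all beliefs.

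A function $f$ on $[0,1]$ *has slopes in* $[l,h]$ if

$$
f(x)+l(y-x)\le f(y)\le f(x)+h(y-x)\quad\text{for all }x<y. \tag{1}
$$

*Lemma 1:* If every function in a family has slopes in $[l,h]$, then so does the pointwise supremum of the family, provided it is finite.

*Proof:* Take suprema in (1). ∎

## III. General Results

The transition probabilities are arbitrary throughout this section.

*Theorem 1: (Single threshold for small discount factors)* The single threshold property holds whenever

$$
\beta<\beta_1:=\frac{\Delta}{\Delta+2w}.
$$

In particular, $\beta_1=1/3$ if $r_0\le r_2\le r_1$.

*Proof:* Fix a strategy $\phi$. Conditioning on $X_1$ gives $V_\phi(\pi)=\pi V_\phi(1)+(1-\pi)V_\phi(0)$, which is a line of slope

$$
\sum_{t\ge1}\beta^{t-1}\big(E[R_t\mid X_1=0]-E[R_t\mid X_1=1]\big).
$$

The first term is $-\Delta$ if $\phi$ begins by sampling, and $0$ otherwise. The remaining terms total at most $\varepsilon:=\beta w/(1-\beta)$ in absolute value. By Lemma 1,

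$$
\begin{aligned}
&V_S\text{ has slopes in }[-\Delta-\varepsilon,\,-\Delta+\varepsilon],\\
&V_{NS}\text{ has slopes in }[-\varepsilon,\,\varepsilon].
\end{aligned}\tag{2}
$$

Hence $D$ is continuous and its slopes are at most $2\varepsilon-\Delta$, which is negative when $\beta<\beta_1$. ∎

This proves the result of [1]. We now turn to the extensions, noting that (2) holds for every $\beta\in(0,1)$.

Let $\rho(\pi):=\pi r_0+(1-\pi)r_1$ be the probability of a success. After a success or a failure, the posterior probability of state 0 is, respectively,

$$
q_1(\pi):=\frac{\pi r_0}{\rho(\pi)},\qquad
q_0(\pi):=1-\frac{(1-\pi)(1-r_1)}{1-\rho(\pi)}.
$$

Where a denominator vanishes we extend by continuity. Since $\rho$ is decreasing with values in $[r_0,r_1]$, both maps are nondecreasing and $q_1(\pi)\le\pi\le q_0(\pi)$. Define

$$
Bf(\pi):=\rho(\pi)f(q_1(\pi))+(1-\rho(\pi))f(q_0(\pi)).
$$

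With $\mu(x):=\mu_0x+\mu_1(1-x)$ and $\lambda(x):=\lambda_0x+\lambda_1(1-x)$, the dynamic programming equations [11] are

$$
V_S=\rho+\beta B(V\circ\mu),\qquad V_{NS}=r_2+\beta\,V\circ\lambda. \tag{3}
$$

*Lemma 2: (Bayesian averaging preserves slope bounds)* If $f$ has slopes in $[l,h]$, then so does $Bf$.

*Proof:* Suppose first that $f$ is nondecreasing. For $x<y$,

$$
\begin{aligned}
Bf(y)-Bf(x)={}&\rho(y)\,[f(q_1(y))-f(q_1(x))]\\
&+(1-\rho(y))\,[f(q_0(y))-f(q_0(x))]\\
&+(\rho(x)-\rho(y))\,[f(q_0(x))-f(q_1(x))]\ \ge\ 0,
\end{aligned}
$$

so $Bf$ is nondecreasing. The operator $B$ is linear, and it fixes the identity function because $\rho q_1+(1-\rho)q_0=\pi$. For general $f$, apply the first case to $f(\pi)-l\pi$ and to $h\pi-f(\pi)$. ∎

*Theorem 2: (A wider range of discount factors)* For every $r_2$, the single threshold property holds whenever

$$
\beta\,\big(|\mu_0-\mu_1|+|\lambda_0-\lambda_1|\big)<1. \tag{4}
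$$

*Proof:* Let $J$ be the smallest closed interval that contains $0$ and all slopes of $V$. It is bounded, by (2) and Lemma 1. By (3) and Lemma 2, $V_S$ and $V_{NS}$ have slopes in

$$
J_S:=-\Delta+\beta(\mu_0-\mu_1)J,\qquad J_{NS}:=\beta(\lambda_0-\lambda_1)J,
$$

respectively. Note that $-\Delta\in J_S$ and $0\in J_{NS}$.

Suppose that these two intervals meet. Then their union is an interval, and by Lemma 1 it contains $J$. Comparing lengths gives $|J|\le|J_S|+|J_{NS}|$, which by (4) forces $J=\{0\}$. But then $J_S=\{-\Delta\}$ and $J_{NS}=\{0\}$ do not meet, a contradiction.

So the intervals are disjoint, with $J_S$ on the left. All slopes of $D$ are therefore negative. ∎

*Remark 1:* Condition (4) holds for all transition probabilities when $\beta<1/2$. It also holds under each of the conditions for an exact threshold quoted from [2]–[4] in Section I-A. The length comparison is the usual argument that produces the gap in a Cantor set.

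## IV. Special Cases

We now consider the Gilbert-Elliott channel, for which $\lambda_0=\mu_0$ and $\lambda_1=\mu_1$. We first check that both actions are used when $r_2$ lies between the two success probabilities.

*Corollary 1: (The threshold is interior)* Let $r_0<r_2<r_1$. If $\beta<1/3$, or more generally if $\beta|\mu_0-\mu_1|<1/2$, then there is exactly one threshold, and it lies in $(0,1)$.

*Proof:* Theorems 1 and 2, respectively, give the single threshold property. At $\pi=0$ and $\pi=1$ the state is known, so both actions lead to the same next belief. Hence $D(0)=r_1-r_2>0$ and $D(1)=r_0-r_2<0$. ∎

Next, suppose that a success is impossible in the bad state, as in [4] and [5].

*Theorem 3: (All discount factors when $r_0=0$)* If $\lambda_0=\mu_0\ge\mu_1=\lambda_1$ and $r_0=0$, then the single threshold property holds for every $r_2$ and every $\beta\in(0,1)$.

*Proof:* Write $r:=r_1$, $d:=\mu_0-\mu_1$ and $b:=\beta d<1$. By Theorem 2 we may assume that $d>0$. In this proof the value functions are regarded as functions of $p:=1-\pi$.

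A transition maps $p$ to $Tp:=1-\mu_0+dp$, which equals $dp+(1-d)p^*$ for some $p^*\in[0,1]$. A success gives the posterior $1$, and a failure gives the posterior $g(p):=(1-r)p/(1-rp)$, with $g\equiv0$ if $r=1$. The function $g$ is nondecreasing and convex, and $g(p)\le p$. Since $T^kp=d^kp+(1-d^k)p^*$, it follows that

$$
g(T^kp)\le T^kg(p)\qquad(k\ge0). \tag{5}
$$

The functions $V$, $V_S$ and $V_{NS}$ are suprema of lines with bounded slopes. They therefore have bounded nondecreasing right derivatives $u$, $u_S$ and $u_{NS}$ on $[0,1)$, an interval that $T$ and $g$ map into itself. At each point, $u$ equals $u_S$ or $u_{NS}$. By (3), $u_{NS}(p)=b\,u(Tp)$ and

$$
V_S(p)=rp-r_2+rp\,V_{NS}(1)+(1-rp)\,V_{NS}(g(p)).
$$

Differentiate, using $(1-rp)g'(p)=1-r+rg(p)$, to get

$$
u_S(p)=r+r\int_{g(p)}^1u_{NS}(s)\,ds+\big(1-r+rg(p)\big)\,u_{NS}(g(p)).
$$

As $u_{NS}$ is nondecreasing, this says that $u_S(p)=F\big(u_{NS}(g(p))\big)$, where

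$$
F(z):=r+(1-r)z+r\int_0^1\max\{z,u_{NS}(s)\}\,ds.
$$

The function $F$ has slopes in $[0,1]$, and $F(z)\ge r+z$. Thus $u_S$ and $u_{NS}$ are both at least $b\inf u$, so $\inf u\ge b\inf u$. Hence $u\ge0$, $u_{NS}\ge0$ and $u_S\ge r$. From $u_{NS}\ge0$ we also get

$$
cF(z)\le F(cz)-(1-c)r\qquad(0\le c\le1). \tag{6}
$$

Now define the finite nonnegative number

$$
M:=\sup_{p\in[0,1),\ k\ge0}\big[b^ku(T^kp)-u(p)\big].
$$

By (5), and by the definition of $M$ applied at the point $Tg(p)$,

$$
b^ku_{NS}(g(T^kp))\le b^ku_{NS}(T^kg(p))\le u_{NS}(g(p))+bM.
$$

Applying $F$ and using (6) with $c=b^k$ gives

$$
b^ku_S(T^kp)\le u_S(p)+bM-(1-b^k)r. \tag{7}
$$

We claim that $M=0$. Fix $p$ and $k$, and let $j$ be the least index $j\ge k$ with $u(T^jp)=u_S(T^jp)$. At every point $x$ where $u(x)\neq u_S(x)$ we have $u(x)=b\,u(Tx)$. Iterating this,

$$
b^ku(T^kp)=\begin{cases}b^ju_S(T^jp)&\text{if }j\text{ exists},\\ 0&\text{otherwise.}\end{cases} \tag{8}
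$$

In the second case, $b^ku(T^kp)-u(p)\le0$. In the first case, (8) with $k=0$ gives $u(p)=b^iu_S(T^ip)$ for some $i\le j$. Then (7), at the point $T^ip$ and with exponent $j-i$, gives $b^ku(T^kp)-u(p)\le bM$. So $M\le bM$, which proves the claim.

Finally, take $k=1$ in (8). Either $u_{NS}(p)=0$, or $u_{NS}(p)=b^ju_S(T^jp)$ for some $j\ge1$. Using $u_S\ge r$ in the former case and (7) in the latter, we obtain

$$
u_S(p)-u_{NS}(p)\ge(1-b)r>0.
$$

Thus $D$ is strictly increasing in $p$, that is, strictly decreasing in $\pi$. ∎

## V. Discussion

The result of [1] rests on one fact: the first action separates the slopes of the two families of strategies by $\Delta$, and the later slots can close this gap by at most $2\beta w/(1-\beta)$. The belief dynamics are needed only to widen the range of $\beta$.

On numerical evidence, [1] and [2] also conjecture a single threshold with no restriction on $\beta$. We do not settle that conjecture. Theorem 2 confirms it under (4), and Theorem 3 confirms it for the positively correlated channel with $r_0=0$. The proof of Theorem 3 uses the fact that a success reveals the state, so it does not carry over to $r_0>0$. We have also not addressed indexability, which concerns how the threshold moves with $r_2$.
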